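# Training Entropic GANs under Local Privacy: The Optimal Rate and Its Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local differential privacy allows data to be collected by a curator whom nobody has to trust. We determine how well a generative model can be fitted from such data when the fit is measured against the *raw* data distribution, by quadratic entropic optimal transport with regularization $\lambda$. The data and the generator outputs lie in the unit ball of $\mathbb R^d$ and are otherwise arbitrary. For $\log n\ll d\le n^{o(1)}$, the optimal worst-case excess risk from one round of $n$ reports is $n^{-r(\lambda)+o(1)}$, where
$$r(\lambda)=\min\Big\{\frac12,\ \frac2\pi\arctan\frac{\pi\lambda}{4}\Big\}.$$
A single mechanism attains this rate for all generator classes and all $\lambda>0$. The parametric exponent is attainable exactly when $\lambda\ge4/\pi$. Sequential interaction does not move this threshold, and it improves the exponent by a factor of at most $\pi/2$. Without regularization no polynomial rate is possible, and the Gaussian mechanism gives no polynomial rate at any $\lambda>0$. The main tool is a Fourier–Laplace representation of entropic potentials with constants that do not depend on the dimension.

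## I. Introduction

Under local differential privacy (LDP) [2], every user randomizes their record before it leaves their device. The simplest deployments collect one report per user, and all later learning is post-processing. This is convenient for generative modeling, where the architecture and the training procedure are often chosen long after the data were gathered.

An entropic optimal transport GAN [3] selects, from a class $\mathcal G$, a generator that maps a latent variable $Z$ close to the data distribution $P_X$:
$$\min_{G\in\mathcal G}W_{2,\lambda}(P_{G(Z)},P_X).\tag{1}$$
With raw samples, regularization removes the curse of dimensionality. For bounded data the excess risk in (1) is at most $C_\lambda n^{-1/2}$, for every $\lambda>0$, every dimension and every class [1, Theorem III.2]; see also [4], [5].

Reshetova, Chen and Özgür [1] proposed training such models on privatized samples. They showed that when the transport cost is matched to the privacy mechanism and $\mathcal G$ contains the truth, the population solution is $P_X$. They also proved parametric rates. Those rates concern the loss against the *privatized* distribution, and a divergence between noisy versions of the model and the data. They do not say how the learned model compares, on the raw data, with the best model in $\mathcal G$.

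Can privatized data replace raw data in (1), and does regularization still prevent the curse of dimensionality? This paper shows that it does, and finds the exact price. Our contributions are as follows.

- *A polynomial rate in every dimension.* One round of reports yields a synthetic distribution on which every generator has nearly its true loss. The error is $(d/n)^{r(\lambda)-o(1)}$. No realizability or complexity assumption is needed.
- *The exact exponent.* No one-round protocol improves on $r(\lambda)$ once $d\gg\log n$, even for generators with two outputs.
- *A phase transition that survives interaction.* For $\lambda<4/\pi$, sequentially interactive protocols also miss the parametric rate by a polynomial factor. Their exponent is at most $\frac\pi2r(\lambda)$, and at $\lambda=0$ their error decays only logarithmically.
- *A limit of Gaussian noise.* From samples privatized by the Gaussian mechanism, no estimator solves (1) at a polynomial rate.

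### A. Connection to Lee–Yang Theory

We first explain informally where the threshold comes from. Suppose the generator outputs $u$ or $-u$ with equal probability, where $\|u\|=1$, and $P_X$ is symmetric. Up to a sign and a constant, the loss is the mean of
$$h(t)=\lambda\log\cosh(2t/\lambda)\tag{2}$$
at $t=\langle u,X\rangle$. This is the free energy of one spin in the field $t$. The zeros of its partition function nearest to the real axis, its Lee–Yang zeros, are $\pm iw$ with $w=\pi\lambda/4$.

A user does not know which $u$ will matter. The user can still privatize the tensor $X^{\otimes\ell}$, which has norm at most one and determines $\langle u,X\rangle^\ell$ for every $u$. Hence power series with summable coefficients can be estimated at rate $n^{-1/2}$. The function $h$ is such a series when $w>1$, that is, when $\lambda>4/\pi$.

For smaller $\lambda$ the zero enters the unit disc, and accuracy is lost as in analytic continuation. The number $2r(\lambda)$ is the harmonic measure of the circular arc of the upper half-disc, seen from $iw$. The main difficulty is to show that an arbitrary generator, in arbitrarily high dimension, is no worse than one spin.

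### B. Related Work

For one-round LDP, Zheng, Mou and Wang [7] used polynomial approximation to learn smooth generalized linear models with quasi-polynomially many samples. Approximating a sigmoid of one linear form by a power series of controlled norm goes back to Shalev-Shwartz, Shamir and Sridharan [8]. Dagan and Feldman [9] proved exponential one-round lower bounds for linear models by moment matching. Edmonds, Nikolov and Ullman [10], and Edmonds, Nikolov and Pitassi [11], characterized linear queries and agnostic classification by factorization norms. Our one-round lower bound follows the duality scheme of these works.

Chang et al. [12] gave a one-round $k$-means algorithm whose dependence on $k$ has an exponent that grows with the accuracy. More recently, Dufraiche et al. [13] debiased gradients computed on privatized examples, Lalanne et al. [14] studied private estimation of smooth transport maps, and Ding, He and Zhu [15] built centrally private synthetic data by moment matching. We know of no earlier rate for (1) under LDP whose exponent is independent of the dimension for general $\mathcal G$. Estimating $P_X$ in Wasserstein distance gives at best $n^{-1/d}$, which does not tend to zero when $d\ge\log n$.

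Several techniques are borrowed. Exponents obtained by complex interpolation appear in population recovery [16]. Our interactive lower bounds use the hidden-direction and periodic constructions from the statistical query literature [17], [18]. The Gaussian moment comparison is as in [19]. Approximating a log-partition function through a zero-free region is Barvinok's method [21], and the splitting in the proof of Theorem III.2 is modeled on Newman's proof of Wiener's lemma [20].

## II. Background and Problem Setup

### A. Local Differential Privacy

A randomizer $\mathcal A$ is $\epsilon$-LDP if $\Pr(\mathcal A(x)\in S)\le e^\epsilon\Pr(\mathcal A(x')\in S)$ for all $x,x',S$. There are $n\ge2$ users with independent records $X_i\sim P_X$, and each sends one $\epsilon$-LDP report.

In a *one-round* protocol, the randomizers may depend on public randomness only. In a *sequential* protocol, they may also depend on earlier reports. The *transcript* consists of the public randomness and the reports. We write $\theta=\tanh(\epsilon/2)$.

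### B. Optimal Transport GANs

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For probability measures $\mu,P$ on $\mathbb B$ and $\lambda\ge0$, let
$$W_{2,\lambda}(\mu,P)=\inf_{\pi}\ \mathbb E_\pi\|U-X\|^2+\lambda I_\pi(U;X)\ \in[0,4],$$
where $\pi$ ranges over couplings of $U\sim\mu$ and $X\sim P$. For a ball of radius $R$, rescaling replaces $\lambda$ by $\lambda/R^2$.

For $\lambda>0$ put $\beta=2/\lambda$, so that $w=\pi/(2\beta)$. The semi-dual formula [23] states that
$$W_{2,\lambda}(\mu,P)=\sup_{f\text{ bounded}}\int f\,d\mu-\lambda\int\log\Big(\int e^{(f(u)-\|u-x\|^2)/\lambda}d\mu(u)\Big)dP(x).$$
For a probability measure $\nu$ on $\mathbb B$, define the potential
$$g_\nu(x)=\log\int e^{\beta\langle u,x\rangle}d\nu(u).$$
Expanding the square and taking $\nu\propto e^{(f(u)-\|u\|^2)/\lambda}\mu$ gives
$$\sup_\mu|W_{2,\lambda}(\mu,P)-W_{2,\lambda}(\mu,P')|\le\Big|\int\|x\|^2d(P-P')\Big|+\lambda\sup_\nu\Big|\int g_\nu\,d(P-P')\Big|.\tag{3}$$
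By weak approximation and dominated convergence, the last supremum may be restricted to finitely supported $\nu$.

### C. Optimal Transport GANs with LDP Data

All generators take values in $\mathbb B$. The excess risk of $\hat G\in\mathcal G$ is
$$W_{2,\lambda}(P_{\hat G(Z)},P_X)-\inf_{G\in\mathcal G}W_{2,\lambda}(P_{G(Z)},P_X).$$
Let $\mathcal R_n^{\rm one}(\lambda,\mathcal G)$ and $\mathcal R_n^{\rm seq}(\lambda,\mathcal G)$ be the minimax expected excess risks, over all $P_X$ on $\mathbb B$, for the two kinds of protocol. The protocol may depend on $\lambda$ and $\mathcal G$.

The lower bounds all use the class $\mathcal G_0=\{z\mapsto zu:\|u\|=1\}$, with $Z$ uniform on $\{\pm1\}$.

## III. Main Results

For $x\in\mathbb B$, let $\tilde x=(x,\sqrt{1-\|x\|^2})\in\mathbb R^{d+1}$ and $T_\ell(P)=\int\tilde x^{\otimes\ell}dP$. Tensors carry the injective norm
$$\|T\|=\sup_{\|v_k\|\le1}|\langle T,v_1\otimes\dots\otimes v_\ell\rangle|.$$
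Put $L=\lceil\log^2n\rceil$ and $c_L=(\sum_{\ell\le L}\ell^{-2})^{-1/2}$. Then $\Psi(x)=c_L(\tilde x^{\otimes\ell}/\ell)_{1\le\ell\le L}$ is a unit vector. We privatize it by the half-space mechanism of Duchi, Jordan and Wainwright [6].

**Algorithm 1.**

1. User $i$ draws a standard Gaussian vector $\Gamma_i$ in the space containing $\Psi(X_i)$ and reports $Y_i=\pm\Gamma_i$. Given $\Gamma_i$, the sign is chosen so that $\langle Y_i,\Psi(X_i)\rangle>0$ with probability $(1+\theta)/2$.
2. The server averages the reports. It multiplies the $\ell$-th block of the average by $\ell\sqrt{\pi/2}/(c_L\theta)$ to obtain $\hat T_\ell$.
3. The server outputs a probability measure $\hat P$ on $\mathbb B$ minimizing $\max_{\ell\le L}\ell^{-2}\|\hat T_\ell-T_\ell(\hat P)\|$.

A minimizer exists by weak compactness. The report has density $1\pm\theta$ with respect to the Gaussian measure, so it is $\epsilon$-LDP. If $\Gamma_i$ is public, the user sends one bit. The algorithm uses neither $\lambda$ nor $\mathcal G$.

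**Theorem III.1 (Uniform accuracy).** *Let $\lambda>0$ and $0<s<r(\lambda)$. There is $C=C(\lambda,s)$ such that, for all $d,n,\epsilon$ and $P_X$,*
$$\mathbb E\sup_\mu\big|W_{2,\lambda}(\mu,\hat P)-W_{2,\lambda}(\mu,P_X)\big|\le C\Big(\frac d{n\theta^2}\Big)^s,\tag{4}$$
*where $\mu$ ranges over all probability measures on $\mathbb B$. If $\lambda>4/\pi$, one may take $s=1/2$. If $\lambda\le1$, one may take $s=\lambda^2/1280$ with an absolute constant $C$.*

Solving (1) with $\hat P$ in place of $P_X$ therefore gives excess risk at most twice (4), plus any optimization error. The same holds for the debiased Sinkhorn divergence, because its additional terms depend on the generator alone or on the data alone.

The proof rests on the following representation.

**Theorem III.2 (Dimension-free representation of potentials).** *Let $0<a<w$. There is $C=C(\lambda,a)$ with the following property. For every $d$ and every finitely supported $\nu$ on $\mathbb B$, there is a complex measure $\mathfrak m$ on $\mathbb R^d\times\mathbb R^d$ with*
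$$g_\nu(x)=\int e^{\langle p,x\rangle+i\langle\xi,x\rangle}d\mathfrak m(p,\xi)\quad(x\in\mathbb B),\qquad\int e^{2\|p\|+a\|\xi\|}d|\mathfrak m|\le C.$$

In a fixed dimension this is a Paley–Wiener estimate, since $g_\nu$ is holomorphic in a tube of width $w$. The point is that $C$ does not depend on $d$ or on the number of atoms.

We next show that the exponent cannot be improved.

**Theorem III.3 (One-round lower bound).** *Fix $\lambda,\epsilon>0$. If $d/\log n\to\infty$, then $\mathcal R_n^{\rm one}(\lambda,\mathcal G_0)\ge n^{-r(\lambda)-o(1)}$.*

Theorems III.1 and III.3 together determine the rate.

**Corollary 1.** *Fix $\lambda,\epsilon>0$. If $d/\log n\to\infty$ and $d=n^{o(1)}$, then*
$$\sup_{\mathcal G}\mathcal R_n^{\rm one}(\lambda,\mathcal G)=n^{-r(\lambda)+o(1)}.$$

The usual alternative to privatizing data is to privatize gradients, which requires interaction. The next theorem limits what this can gain.

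**Theorem III.4 (Interactive lower bounds).** *Fix $\lambda\ge0$ and $\epsilon>0$, and let $d\ge2\log n$. There are $c,\delta>0$ such that, for all large $n$, the risk $\mathcal R_n^{\rm seq}(\lambda,\mathcal G_0)$ is at least*

1. *$c\,n^{-1/2}$, if $\lambda>0$;*
2. *$n^{-1/2+\delta}$, if $0<\lambda<4/\pi$;*
3. *$n^{-\frac\pi2r(\lambda)-o(1)}$, if $\lambda>0$;*
4. *$c\,(\log n)^{-3/2}$, if $\lambda=0$.*

Thus the threshold $4/\pi$ is caused by local privacy itself, and for small $\lambda$ the best exponent is of order $\lambda$ with or without interaction. By the reduction in [22], these bounds also cover protocols that query a user repeatedly with pure privacy budgets summing to $\epsilon$.

In [1], the quadratic loss is paired with Gaussian noise. For the raw objective this mechanism loses every polynomial rate.

**Theorem III.5 (Gaussian mechanism).** *Fix $\lambda,\sigma>0$ and let $d\ge2$. Suppose each $X_i$ is observed after adding independent $\mathcal N(0,\sigma^2I)$ noise. Then every estimator in $\mathcal G_0$ has worst-case expected excess risk at least*
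$$\exp\Big(-(\operatorname{arsinh}w+o(1))\frac{\log n}{\log\log n}\Big).$$

Since the dimension enters (4) only through $d/n$, the upper bound transfers to the other loss studied in [1]. Let $W_{1,\lambda}$ denote entropic transport on $[0,1]^d$ with cost $\|u-x\|_1/d$.

**Corollary 2.** *Let $0<s<r(4\lambda)$. For data and generators in $[0,1]^d$, one round suffices for expected excess $W_{1,\lambda}$ risk at most $C(\lambda,s)\,(d/(n\theta^2))^{s/(1+s)}$, for every class $\mathcal G$.*

*Proof.* Define $\varphi(x)\in\mathbb R^{dq}$ by $\varphi(x)_{k,j}=\pm(dq)^{-1/2}$, with the plus sign when $x_k\ge j/q$, for $1\le j\le q$. Then $\|\varphi(u)-\varphi(x)\|^2$ is within $4/q$ of $4\|u-x\|_1/d$. Pushing a coupling forward cannot increase its mutual information, and a coupling of the images lifts to one with the same mutual information. Hence $4W_{1,\lambda}$ is within $4/q$ of $W_{2,4\lambda}$ between the image measures. Apply Theorem III.1 to $\varphi(X)$ with $q=\lceil(n\theta^2/d)^{s/(1+s)}\rceil$. The case $n\theta^2<d$ is trivial. ∎

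## IV. Detailed Proofs

We use the following case of the two-constants theorem. Let $f$ be holomorphic on $\{|z|<R,\ \operatorname{Im}z>0\}$ and continuous on its closure. If $|f|\le B_0$ on the diameter and $|f|\le B_1$ on the arc, then
$$|f(z)|\le B_0^{1-\omega(z)}B_1^{\omega(z)},\qquad\omega(t+iy)=\frac2\pi\Big(\arctan\frac y{R+t}+\arctan\frac y{R-t}\Big).\tag{5}$$
By convexity, $\omega(t+iy)\ge\omega(iy)=\frac4\pi\arctan(y/R)$. For a measure $\Lambda$ we write $\Lambda(f)=\int f\,d\Lambda$.

### A. Proof of Theorem III.2

For $F:\mathbb B\to\mathbb C$, let $\|F\|_*$ be the infimum of $\int e^{2\|p\|+a\|\xi\|}d|\mathfrak m|$ over all representations of $F$ of the stated form. This norm dominates the supremum norm and is countably subadditive. Convolving measures shows that it is submultiplicative. We have
$$\|e^{\langle p,\cdot\rangle}\|_*\le e^{2\|p\|},\qquad\|\langle v,\cdot\rangle\|_*\le e^{2+a}\|v\|.\tag{6}$$
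The second bound follows, for unit $v$, from $t=\frac1{2\pi}\int_0^{2\pi}e^{-i\vartheta}\exp(e^{i\vartheta}t)\,d\vartheta$.

Fix $b\in(a,w)$, and let $M$ be an integer to be chosen. Let $V$ be spanned by the top $M$ eigenvectors of $\int uu^\top d\nu$, with $V=\mathbb R^d$ if $d\le M$. Write $u=u'+u''$ with $u'\in V$ and $u''\perp V$. The eigenvalues sum to at most one, so each discarded eigenvalue is at most $1/M$. For independent $u_1,u_2\sim\nu$ this gives
$$\mathbb E\langle u_1'',u_2''\rangle^2\le1/M.\tag{7}$$
Write $e^{g_\nu}=Q_1+Q_2$, where
$$Q_1(x)=\mathbb E\,e^{\beta\langle u',x\rangle},\qquad Q_2(x)=\mathbb E\Big[\beta\langle u'',x\rangle\int_0^1e^{\beta\langle u'+tu'',x\rangle}dt\Big].$$

*Step 1: the low-dimensional part.* We claim that
$$\|\log Q_1\|_*\le C_M,\qquad\|Q_1^{-k}\|_*\le C_MA^k\quad(k\ge1).\tag{8}$$
Here $C_M$ may depend on $M,\beta,a,b$, but $A\ge1$ depends only on $\beta$ and $b$.

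Let $F$ be holomorphic near the tube $\{y+iz:y,z\in V,\ \|z\|\le b\}$, with $|F(y+iz)|\le e^{k\beta\|y\|}$ there. The function $F_k(\zeta)=F(\zeta)e^{-k\,\zeta\cdot\zeta}$ satisfies
$$|F_k(y+iz)|\le e^{k(\beta^2/2+b^2)}e^{-\|y\|^2/2}.$$
Shift the Fourier integral over $V$ to $z=-b\xi/\|\xi\|$. This gives
$$|\widehat{F_k}(\xi)|\le(2\pi)^{M/2}e^{k(\beta^2/2+b^2)}e^{-b\|\xi\|}.$$
Regard functions on $V$ as functions on $\mathbb B$ through the projection $x\mapsto x'$. Fourier inversion then yields $\|F_k\|_*\le C_Me^{k(\beta^2/2+b^2)}$.

For a standard Gaussian $\Gamma$ in $V$, we have $e^{k\|x'\|^2}=\mathbb Ee^{\sqrt{2k}\langle\Gamma,x\rangle}$. The norm of this function is at most
$$\mathbb Ee^{2\sqrt{2k}\|\Gamma\|}\le e^{8k}\,\mathbb Ee^{\|\Gamma\|^2/4}\le2^{M/2}e^{8k}.$$
Therefore $\|F\|_*\le C_Me^{k(8+\beta^2/2+b^2)}$.

On the tube, $\beta b<\pi/2$ implies
$$e^{-\beta\|y\|}\cos\beta b\le\operatorname{Re}Q_1(y+iz)\le|Q_1(y+iz)|\le e^{\beta\|y\|}.$$
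So we may take $F=(\cos\beta b)^kQ_1^{-k}$. We may also take $k=1$ and $F$ a constant multiple of $\log Q_1$. This proves (8) with $A=e^{8+\beta^2/2+b^2}/\cos\beta b$.

*Step 2: the remainder.* The norm of $Q_2$ need not be small. We show that a power of $Q_2$ is small, because independent copies of $u''$ are nearly orthogonal.

Write $Q_2^j$ as an expectation over independent $u_1,\dots,u_j\sim\nu$. For independent uniform signs $s_k$, polarization gives
$$\prod_{k\le j}\langle u_k'',x\rangle=\frac1{j!}\,\mathbb E_s\Big[s_1\cdots s_j\Big\langle\sum_ks_ku_k'',\,x\Big\rangle^j\Big].$$
Since $\|u'+tu''\|\le1$, the bounds (6) yield
$$\|Q_2^j\|_*\le\frac{B^j}{j!}\,\mathbb E\Big\|\sum_ks_ku_k''\Big\|^j,\qquad B=\beta e^{2+a+2\beta}.$$
By (7) and Markov's inequality, $\sum_{k\ne l}|\langle u_k'',u_l''\rangle|\le j$ except with probability $jM^{-1/2}$. On this event the last vector has norm at most $\sqrt{2j}$, and its norm is always at most $j$.

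Take $j\ge2$ and $M=j^{2j+2}$. The expectation is then at most $(2j)^{j/2}+1\le(4j)^{j/2}$, so
$$\|Q_2^j\|_*\le(2eB/\sqrt j)^j.$$
Since $A$ does not depend on $M$, we can now fix $j\ge2$ with $2eB/\sqrt j\le1/(2A)$. This fixes $M$ as well. Submultiplicativity and $\|Q_2\|_*\le2e^{2\beta}$ give
$$\|Q_2^k\|_*\le(4Ae^{2\beta})^j(2A)^{-k}\qquad(k\ge1).$$

*Step 3: summation.* By (8), $\|(Q_2/Q_1)^k\|_*\le C2^{-k}$ with $C=C(\lambda,a)$. In particular $|Q_2/Q_1|\le1/2$ on $\mathbb B$. Hence
$$g_\nu=\log Q_1+\sum_{k\ge1}\frac{(-1)^{k+1}}k\Big(\frac{Q_2}{Q_1}\Big)^k,$$
and the norms of the terms have a sum bounded in terms of $\lambda$ and $a$. ∎

### B. Proof of Theorem III.1

We begin with a one-dimensional lemma.

**Lemma 1.** *Let $0<\delta<\min(a,1/2)$ and $0<\eta\le1$. Let $\Lambda$ be a complex measure on $[-1,1]$ of total variation at most one, with $|\Lambda(t^\ell)|\le\eta(1+\delta)^\ell$ for all $\ell\ge0$. Then, for every $\rho\ge0$,*
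$$|\Lambda(e^{i\rho t})|\le C(a,\delta)\,e^{a\rho}\eta^\gamma,\qquad\gamma=\min\Big\{1,\ \frac4\pi\arctan\frac{a-\delta}{1+3\delta}\Big\}.$$

*Proof.* Let $S(z)=\int(z-t)^{-1}d\Lambda(t)$. If $|\operatorname{Im}z|\ge\delta$, then $|S(z)|\le1/\delta$. If $|z|\ge1+2\delta$, expanding in moments gives $|S(z)|\le\eta/\delta$.

Apply (5) to the upper half-disc with center $i\delta$ and radius $1+3\delta$, and to its mirror image. This shows that $|S|\le\eta^\gamma/\delta$ on the whole boundary of the rectangle $|\operatorname{Re}z|\le2$, $|\operatorname{Im}z|\le a$. Cauchy's formula $\Lambda(e^{i\rho t})=\frac1{2\pi i}\oint e^{i\rho z}S(z)\,dz$ on that boundary finishes the proof. ∎

*Moment accuracy.* We have $\mathbb E[Y_i\mid X_i]=\theta\sqrt{2/\pi}\,\Psi(X_i)$, so $\hat T_\ell$ is unbiased for $T_\ell(P_X)$. Also $|\langle Y_i,v\rangle|=|\langle\Gamma_i,v\rangle|$. Hence each unit linear functional of $\hat T_\ell-T_\ell(P_X)$ is sub-Gaussian with variance proxy $C\ell^2/(n\theta^2)$.

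The injective norm is at most twice the maximum over products of vectors from a $1/(2\ell)$-net of the sphere. There are at most $(5\ell)^{\ell(d+1)}$ such products. For $\mathcal E=\max_{\ell\le L}\ell^{-2}\|\hat T_\ell-T_\ell(P_X)\|$, a union bound gives
$$\Pr\Big(\mathcal E>t\sqrt{d/(n\theta^2)}\Big)\le2\sum_{\ell\ge1}e^{\ell(d+1)\log(5\ell)-ct^2\ell^2d}.$$
Thus $\mathbb E\mathcal E\le C\sqrt{d/(n\theta^2)}$.

Let $\Delta=\hat P-P_X$. By the choice of $\hat P$, we have $\|T_\ell(\Delta)\|\le2\ell^2\mathcal E$ for $\ell\le L$. For all $\ell$ we have $\|T_\ell(\Delta)\|\le2$. Since $L\ge\log^2n$, for each $\delta\in(0,1]$,
$$\|T_\ell(\Delta)\|\le\eta(1+\delta)^\ell\quad(\ell\ge0),\qquad\eta=C_\delta(\mathcal E+n^{-1/2}).\tag{9}$$
By Jensen's inequality, it suffices to bound the left side of (3) by $C\eta^{2s}$. We may assume $\eta\le1$. The first term on the right of (3) is at most $4\eta$, since $\|x\|^2=1-\tilde x_{d+1}^2$.

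*The sharp exponent.* Fix $p$ and $\xi=\rho v$, with $\|v\|=1$ and $\rho\ge0$. Let $\Lambda$ be the image of the measure $\frac12e^{-2\|p\|}e^{\langle p,x\rangle}d\Delta(x)$ under $x\mapsto\langle v,x\rangle$. Its total variation is at most one. By (9),
$$|\Lambda(t^\ell)|\le e^{-2\|p\|}\sum_{k\ge0}\frac{\|p\|^k}{k!}\,\eta(1+\delta)^{k+\ell}\le\eta(1+\delta)^\ell.$$
Lemma 1 gives
$$\big|\Delta\big(e^{\langle p,\cdot\rangle+i\langle\xi,\cdot\rangle}\big)\big|\le Ce^{2\|p\|+a\|\xi\|}\eta^\gamma.$$
Integrating against the measure of Theorem III.2 yields $|\Delta(g_\nu)|\le C\eta^\gamma$, uniformly in $\nu$ and $d$. As $a\uparrow w$ and $\delta\downarrow0$, the exponent $\gamma$ tends to $2r(\lambda)$. If $w>1$, it eventually equals $1$. This proves the first two assertions.

*Absolute constants.* Let $\lambda\le1$, so that $\beta\ge2$, and take $\delta=1$ in (9). The Hilbert–Schmidt norm satisfies
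$$\|T_\ell(\Delta)\|_{\rm HS}^2=\int\langle T_\ell(\Delta),\tilde x^{\otimes\ell}\rangle d\Delta\le2\eta\,2^\ell.$$
Let $[F]$ be the infimum of $\sum_\ell2^{\ell/2}\|A_\ell\|_{\rm HS}$ over expansions $F(x)=\sum_\ell\langle A_\ell,x^{\otimes\ell}\rangle$ on $\mathbb B$. This norm is submultiplicative, and $|\Delta(F)|\le\sqrt{2\eta}\,[F]$.

Write $g=g_\nu$. Then $[e^g]\le e^{\sqrt2\beta}$. Let $N\sim\mathcal N(0,\varsigma I)$ and $\mathbb Ef(N)^2<\infty$. By the Hermite expansion, the Taylor tensors of $x\mapsto\mathbb Ef(x+N)$ satisfy $\sum_\ell\ell!\,\varsigma^\ell\|A_\ell\|_{\rm HS}^2=\mathbb Ef(N)^2$. Cauchy–Schwarz gives
$$[\mathbb Ef(\cdot+N)]\le e^{1/\varsigma}\big(\mathbb Ef(N)^2\big)^{1/2}.\tag{10}$$

For an integer $J\ge1$, set $\varsigma=1/(18J\beta^2)$ and $U=g(x)-g(x+N)$. The function $g$ is convex and $\beta$-Lipschitz, and its Laplacian is at most $\beta^2$. Hence $|\mathbb EU|\le\beta^2\varsigma/2$, and Gaussian concentration gives
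$$\mathbb Ee^{3J|U|}\le2e^{9J^2\beta^2\varsigma}=2e^{J/2}.\tag{11}$$
Define
$$F(x)=\mathbb E\Big[g(x+N)-\sum_{k=1}^J\frac{(1-e^U)^k}k\Big].$$
Then $g(x)-F(x)=\mathbb E\int_0^U(1-e^t)^Jdt$. The integral is at most $|U|^{J+1}e^{J|U|}\le e^{-J-1}e^{3J|U|}$ in absolute value. So $|g-F|\le e^{-J/2}$.

Expand $F$ into the function $\mathbb Eg(x+N)$ and the functions $e^{kg(x)}\mathbb Ee^{-kg(x+N)}$ with $0\le k\le J$. The absolute values of the coefficients sum to at most $2^{J+1}$. Using (10), and (11) at $x=0$,
$$[F]\le2^{J+1}\cdot e^{\sqrt2\beta J}\cdot2e^J\cdot e^{18J\beta^2}\le e^{20J\beta^2}.$$
Thus $|\Delta(g)|\le2e^{-J/2}+\sqrt{2\eta}\,e^{20J\beta^2}$. The choice $J=\lfloor\log(1/\eta)/(80\beta^2)\rfloor$ bounds the left side of (3) by $C\eta^{\lambda^2/640}$, with $C$ absolute. If this $J$ is zero, the trivial bound $4$ does so. ∎

### C. Preliminaries for the Lower Bounds

Every hard distribution $P$ below lies on the unit sphere and is invariant under $x\mapsto-x$. For such $P$, the loss of the generator $z\mapsto zu$ is
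$$2-\Phi_P(u),\qquad\Phi_P(u)=\int h(\langle u,x\rangle)\,dP(x),\tag{12}$$
with $h$ as in (2), and $h(t)=2|t|$ if $\lambda=0$. Indeed, taking $f=0$ in the semi-dual formula gives this value as a lower bound. The coupling that assigns $x$ to $\pm u$ with probabilities proportional to $e^{\pm\beta\langle u,x\rangle}$ attains it, and it has the right marginal by symmetry. For $\lambda=0$, assign $x$ to the nearer point and split ties evenly.

The function $h$ is even, increases in $|t|$, and lies in $[0,2]$ on $[-1,1]$. For $\lambda>0$, the product formula for $\cosh$ gives
$$h(t)=\psi(t^2),\qquad\psi(y)=\lambda\sum_{k\ge0}\log(1+y/w_k^2),\qquad w_k=(2k+1)w.\tag{13}$$

We work in a subspace $\mathbb R^D\subseteq\mathbb R^d$ with $D\ge3$. Let $\mathsf U$ be the uniform law on its unit sphere. Let $\tau$ be the law of one coordinate, with density $c_D(1-t^2)^{(D-3)/2}$, where $c_D\asymp\sqrt D$. Let $p_\ell$ be the orthogonal polynomials of $\tau$, normalized by $p_\ell(1)=1$. Let $\Xi$ be a coordinate of a uniform unit vector in $\mathbb R^{D-1}$, so that $\mathbb Ee^{y\Xi}\le e^{y^2/(2(D-1))}$.

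We use the following classical facts [24], [25]. First, $|p_\ell|\le1$ on $[-1,1]$, and $\tau(p_\ell^2)=1/N_\ell$ with $N_\ell\le\binom{\ell+D}D$. Second, every monomial $t^k$ is a convex combination of the $p_\ell$. Finally,
$$p_\ell(z)=\mathbb E\big(z+i\sqrt{1-z^2}\,\Xi\big)^\ell,\tag{14}$$
$$\tau(e^{i\rho t}p_\ell)=i^\ell\,\Gamma(D/2)\,(2/\rho)^{D/2-1}J_{\ell+D/2-1}(\rho)\qquad(\rho>0),\tag{15}$$
where the Bessel function is bounded by one in absolute value.

For a signed measure $\Lambda$ on $[-1,1]$ and a unit vector $v\in\mathbb R^D$, let $\Lambda^v$ be the measure on the sphere that spreads the mass at $t$ uniformly over $\{x:\langle v,x\rangle=t\}$. By the Funk–Hecke formula, the map $f\mapsto(v\mapsto\Lambda^v(f))$ multiplies spherical harmonics of degree $\ell$ by $\Lambda(p_\ell)$. Hence
$$\mathbb E_{v\sim\mathsf U}\,\Lambda^v(f)^2\le\|f\|_\infty^2\sup_\ell\Lambda(p_\ell)^2.\tag{16}$$

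Set $\eta_n=\big(9ne^\epsilon(e^\epsilon-1)^2\big)^{-1/2}$. The next lemma is a form of the contraction bounds in [6], [10].

**Lemma 2.** *Let $(P,P')$ be a random pair of distributions, drawn independently of the protocol's randomness. Assume $\mathbb E(P(f)-P'(f))^2\le\eta_n^2$ whenever $|f|\le1$. Suppose the protocol has one round, or it is sequential and $P$ is deterministic. Then the expected total variation distance between the two transcript laws is at most $1/4$.*

*Proof.* Fix a randomizer $\mathcal A$ and an input $x_0$. The density $q_y(x)$ of $\mathcal A(x)$ with respect to $\mathcal A(x_0)$ lies in $[e^{-\epsilon},e^\epsilon]$. Bounding KL divergence by $\chi^2$ divergence gives
$$D_{KL}(\mathcal AP\|\mathcal AP')\le e^\epsilon\,\mathbb E_{y\sim\mathcal A(x_0)}\big((P-P')(q_y-1)\big)^2.$$
Since $|q_y-1|\le e^\epsilon-1$, the expectation of this over the pair is at most $1/(9n)$.

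Now apply the chain rule under $P$. In both cases the randomizer used at each step is independent of the pair. The expected divergence between the transcripts is therefore at most $1/9$, and Pinsker's inequality gives the claim. ∎

The next lemma turns a gap in loss values into a gap in excess risk. Put $H(t)=\mathbb Eh(\sqrt{1-t^2}\,\Xi)$.

**Lemma 3.** *For $\lambda>0$ there is $\kappa=\kappa(\lambda)\in(0,1)$ with the following property. Let $\nu_\pm$ be symmetric probability measures on $[-1,1]$, let $\Lambda=\nu_+-\nu_-$, and let $v_1,v_2\in\mathbb R^D$ be orthonormal. There are distributions $P^\pm$ with $P^+-P^-=\frac\kappa2\Lambda^{v_1}$ under which the two excess risks of any $G\in\mathcal G_0$ sum to at least $\frac\kappa4(\Lambda(h)-\Lambda(H))$.*

*Proof.* Let $P_0$ be uniform on the four points $(\pm v_1\pm v_2)/\sqrt2$, and let $\bar\nu=(\nu_++\nu_-)/2$. Define the probability measures
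$$P_1=\tfrac12(\bar\nu^{v_1}+\bar\nu^{v_2}),\qquad\bar P=(1-\kappa)P_0+\kappa P_1,\qquad P^\pm=\bar P\pm\tfrac\kappa4\Lambda^{v_1}.$$
We show that $v_1$ and $v_2$ maximize $\Phi_{\bar P}$. For a unit vector $u\in\mathbb R^d$, put $a=\langle u,v_1\rangle$ and $b=\langle u,v_2\rangle$. By symmetry assume $a^2\ge b^2$, so that $b^2\le1/2$.

By (13), there is $c_0>0$ with $\psi'\ge c_0$ and $\psi''\le-c_0$ on $[0,1]$. With $q=(a^2+b^2)/2$,
$$\Phi_{P_0}(u)=\frac{\psi(q+ab)+\psi(q-ab)}2\le\psi(\tfrac12)-\frac{c_0}2(1-a^2)(1-b^2)\le\Phi_{P_0}(v_1)-\frac{c_0}4(1-a^2).$$

Let $T\sim\bar\nu$ be independent of $\Xi$. Under the two components of $P_1$, the variable $\langle u,x\rangle$ is distributed as
$$aT+s_1\sqrt{1-T^2}\,\Xi\qquad\text{and}\qquad s_2\sqrt{1-T^2}\,\Xi+bT,$$
where $s_1^2\le1-a^2$ and $s_2^2\le1$. In each case expand $h$ around the first summand. The linear term has mean zero, $h''\le4/\lambda$, and $b^2\le1-a^2$. Since $h$ increases in $|t|$,
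$$\Phi_{P_1}(u)\le\tfrac12\bar\nu(h+H)+\frac2\lambda(1-a^2)=\Phi_{P_1}(v_1)+\frac2\lambda(1-a^2).$$
Choose $\kappa$ with $2\kappa/\lambda\le(1-\kappa)c_0/4$. Then $\Phi_{\bar P}(u)\le\Phi_{\bar P}(v_1)=\Phi_{\bar P}(v_2)$. By (12), the sum of the excess risks at $u$ is at least
$$\Phi_{P^+}(v_1)+\Phi_{P^-}(v_2)-2\Phi_{\bar P}(u)\ge\tfrac\kappa4\big(\Lambda(h)-\Lambda(H)\big).\qquad∎$$

Finally, for $f\in C[-1,1]$ define
$$K_{D,\eta}(f)=\inf_{(a_\ell)\in\ell^1}\Big\|f-\sum_\ell a_\ell p_\ell\Big\|_\infty+\eta\sum_\ell|a_\ell|.$$

**Lemma 4.** *Let $0<w<R<1$ and $\omega=\frac4\pi\arctan(w/R)<1$. There is $A>0$ such that, for all small $\eta$ and $D=\lceil A\log(1/\eta)\rceil$,*
$$K_{D,\eta}(h)\ge\eta^\omega/\log^3(1/\eta).$$

*Proof.* Call the right side $\alpha$, and note that $\alpha\ge\eta$ for small $\eta$. Suppose the claim fails. Then some $(a_\ell)$ satisfies $\|h-\sum a_\ell p_\ell\|_\infty\le\alpha$ and $\sum|a_\ell|\le\alpha/\eta$.

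Let $L_0=(1-R)(D-1)$. For $\ell\le L_0$ and complex $|z|\le R$, formula (14) gives
$$|p_\ell(z)|\le\mathbb Ee^{\ell(R-1+\sqrt2|\Xi|)}\le2e^{-\ell(1-R)+\ell^2/(D-1)}\le2.$$
For $\ell>L_0$ and real $|t|\le R$, it gives
$$|p_\ell(t)|\le\big(1-\tfrac34(1-R^2)\big)^{\ell/2}+\Pr(|\Xi|>\tfrac12)\le3e^{-c_R(D-1)}.$$
Choose $A$ so that the last quantity is at most $\eta$. The polynomial $F=\sum_{\ell\le L_0}a_\ell p_\ell$ then satisfies
$$|F|\le2\alpha/\eta\ \text{ on }|z|\le R,\qquad|h-F|\le2\alpha\ \text{ on }[-R,R].$$

Since $h$ is analytic near $[-1,1]$, there is a polynomial $q$ of degree $O(\log(1/\eta))$ with $|h-q|\le\eta$ and $|h'-q'|\le\eta$ on that interval. For a polynomial of degree $k$, differentiation multiplies the supremum norm by at most $k^2/R$ on $[-R,R]$ (Markov), and by at most $k/R$ on the disc (Bernstein). Applying these to $q-F$ and to $F$ gives
$$|h'-F'|\le C\alpha\log^2(1/\eta)\ \text{ on }[-R,R],\qquad|F'|\le C(\alpha/\eta)\log(1/\eta)\ \text{ on }|z|\le R.$$

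Consider the entire function $f(z)=2\sinh\beta z-F'(z)\cosh\beta z$. On the real line it equals $(h'-F')\cosh\beta t$. At the Lee–Yang zero, $|f(iw)|=2$. By (5),
$$2\le C\alpha\,\eta^{-\omega}\log^2(1/\eta)=C/\log(1/\eta),$$
which is false for small $\eta$. ∎

### D. Proof of Theorem III.3

For $w\ge1$, the claim follows from part 1 of Theorem III.4, whose proof below uses only Lemmas 2 and 3.

Let $w<R<1$, and apply Lemma 4 with $\eta=\eta_n$. Since $d/\log n\to\infty$, we have $D\le d$ for large $n$. The functional $K_{D,\eta_n}$ is a seminorm dominated by the supremum norm. The Hahn–Banach and Riesz theorems give a signed measure $\Lambda_0$ of total variation at most one with
$$\Lambda_0(h)=K_{D,\eta_n}(h),\qquad|\Lambda_0(p_\ell)|\le\eta_n\quad(\ell\ge0).$$
As $h$ is even, we may take $\Lambda_0$ symmetric. Put $\Lambda=\frac12(\Lambda_0-\Lambda_0(1)\tau)$. It has mass zero and total variation at most one, so it is a difference of two symmetric probability measures. Moreover,
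$$|\Lambda(p_\ell)|\le\eta_n,\qquad\Lambda(h)\ge\tfrac12K_{D,\eta_n}(h)-\eta_n.$$

We next bound $\Lambda(H)$. By (13),
$$H(t)=H(0)+\lambda\,\mathbb E\sum_k\log\Big(1-\frac{t^2\,\Xi^2}{w_k^2+\Xi^2}\Big).$$
All nonconstant Taylor coefficients of $H$ are nonpositive. Since $H(1)=0$, their absolute values sum to $H(0)\le2$. Monomials are convex combinations of the $p_\ell$, so $|\Lambda(H)|\le2\eta_n$.

Apply Lemma 3 with a uniformly random orthonormal pair $(v_1,v_2)$. By (16) and Lemma 2, the transcripts under $P^\pm$ are at expected total variation distance at most $1/4$. Le Cam's two-point bound, averaged over the pair, gives
$$\mathcal R_n^{\rm one}(\lambda,\mathcal G_0)\ge\frac{3\kappa}{32}\Big(\tfrac12K_{D,\eta_n}(h)-3\eta_n\Big)\ge n^{-\frac2\pi\arctan(w/R)-o(1)}.$$
Let $R\uparrow1$. ∎

### E. Proof of Theorem III.4

*Part 1.* In Lemma 3 take $D=3$, fixed $v_1,v_2$, and
$$\nu_-=\delta_0,\qquad\nu_+=(1-\eta_n)\delta_0+\tfrac{\eta_n}2(\delta_1+\delta_{-1}).$$
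Then $\Lambda(h)-\Lambda(H)\ge\eta_nh(1)$, and $|P^+(f)-P^-(f)|\le\eta_n$ whenever $|f|\le1$. Lemma 2 and Le Cam's bound finish the proof.

For the other parts we hide the relevant direction inside the uniform distribution.

**Lemma 5.** *Let $\lambda\ge0$ and $3\le D\le d$. Let $\phi:[-1,1]\to[-1,1]$ be even, with $\tau(\phi)=0$ and $|\tau(\phi p_\ell)|\le\eta_n$ for all $\ell$. Then $\mathcal R_n^{\rm seq}(\lambda,\mathcal G_0)\ge\frac12(\tau(\phi h)-4\eta_n)$.*

*Proof.* Draw $v\sim\mathsf U$, and let $P_v=(1+\phi(\langle v,\cdot\rangle))\mathsf U=\mathsf U+(\phi\tau)^v$. Put $B_v(u)=\Phi_{P_v}(u)-\Phi_{\mathsf U}(u)$. By (16), $\mathbb E_vB_v(u)^2\le4\eta_n^2$ for each $u$.

If the data come from $\mathsf U$, the output $\hat u$ is independent of $v$. Then $B_v(\hat u)\le4\eta_n$ with probability at least $3/4$. By (16) and Lemma 2, this event has probability at least $1/2$ when the data come from $P_v$.

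Finally, $\Phi_{\mathsf U}(u)\le\tau(h)$ for every unit $u\in\mathbb R^d$, while $\Phi_{P_v}(v)=\tau(h)+\tau(\phi h)$. On the event above, the excess risk is therefore at least $\tau(\phi h)-4\eta_n$. ∎

*Part 2.* Expand $h=\sum_\ell h_\ell p_\ell$, where $h_\ell=N_\ell\tau(hp_\ell)$. By analyticity, $h$ is within $C\rho^{-\ell}$ of a polynomial of degree less than $\ell$, for some $\rho>1$. Also $N_\ell\le\binom{\ell+D}D\le\rho^\ell(1-1/\rho)^{-D-1}$. Orthogonality and Cauchy–Schwarz give
$$|h_\ell|\le C\sqrt{N_\ell}\,\rho^{-\ell}\le e^{C'D}\rho^{-\ell/2}.$$
So the expansion converges absolutely, and $\sum_{\ell>C''D}|h_\ell|\le1$.

Now use Lemma 4 with any fixed $R\in(w,1)$ and $\eta=e^{-D/A}$. Since $K_{D,\eta}(h)\le\eta\sum|h_\ell|$, the sum $\sum|h_\ell|$ grows exponentially in $D$. Moreover $|h_0|\le2$, and the odd coefficients vanish. Hence there are $c>0$ and $C_1\ge1$ such that, for all large $D$, some even $\ell\in[2,C''D]$ has
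$$|h_\ell|\ge e^{cD},\qquad N_\ell\le e^{C_1D}.$$

Take $D=\lfloor\log(1/\eta_n)/C_1\rfloor\le d$ and $\phi=\operatorname{sign}(h_\ell)\,\eta_nN_\ell\,p_\ell$. This function satisfies the hypotheses of Lemma 5, and $\tau(\phi h)=\eta_n|h_\ell|\ge\eta_ne^{cD}$. Since $e^{cD}$ is at least a positive power of $n$, part 2 follows.

*Parts 3 and 4.* If $w>0.55$, then $\frac\pi2r(\lambda)>1/2$, and part 3 follows from part 1. So let $0\le w\le0.55$.

Let $D=2m+3$, with $m\ge0$, be the smallest odd integer such that $\sqrt D\,e^{-D/2}\le\eta_n$. Then $D=(1+o(1))\log n\le d$ and $\eta_n=O(\sqrt D\,e^{-m})$. Take
$$\phi(t)=\tfrac12\big(\tau(\cos D\,\cdot)-\cos Dt\big).$$
By (15) and Stirling's formula, $|\tau(e^{iDt}p_\ell)|\le2\sqrt D\,e^{-D/2}$ for every $\ell$. Thus Lemma 5 applies, and
$$\tau(\phi h)\ge-c_D\operatorname{Re}\int_0^1h(t)(1-t^2)^me^{iDt}dt-2\eta_n.\tag{17}$$

The function $h$ extends holomorphically from $(0,1]$ to $\operatorname{Re}z>0$, as
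$$h(z)=2z-\lambda\log2+\lambda\log(1+e^{-2\beta z}),$$
or as $2z$ if $\lambda=0$. Deform $[0,1]$ into the ray from $0$ to $i\infty$, approached from the right, followed by the ray from $1+i\infty$ to $1$. The logarithmic singularities on the first ray are integrable.

By (13), on the first ray
$$\operatorname{Im}h(0^++iy)=\pi\lambda\,\#\{k:w_k<y\}\ge2(y-w)_+.$$
The inequality $\operatorname{Im}h(0^++iy)\ge2(y-w)_+$ also holds for $\lambda=0$. So the contribution of this ray to minus the real part of the integral is
$$\int_0^\infty\operatorname{Im}h(0^++iy)\,(1+y^2)^me^{-Dy}dy\ge\frac{2e^{-3w}}{D^2}\big((1+w^2)e^{-2w}\big)^m.$$

On the second ray, $|h(1+iy)|\le C(1+y)$ and $|1-(1+iy)^2|=y\sqrt{4+y^2}\le2ye^{y/4}$. Its contribution is therefore at most
$$C\int_0^\infty(1+y)\big(2ye^{-7y/4}\big)^me^{-3y}dy\le C'\Big(\frac8{7e}\Big)^m$$
in absolute value.

For $w\le0.55$ we have $(1+w^2)e^{-2w}>0.43>8/(7e)>1/e$. The first ray thus dominates both the second ray and $\eta_n$. Also $w-\frac12\log(1+w^2)\le\arctan w$ on $[0,1]$, as one sees by differentiating. By (17) and Lemma 5,
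$$\mathcal R_n^{\rm seq}(\lambda,\mathcal G_0)\ge c\,D^{-3/2}e^{-D\arctan w}.$$
This is part 3 for $w>0$ and part 4 for $w=0$. ∎

### F. Proof of Theorem III.5

Let $\ell\ge2$ be even. Let $P^\pm$ have density $(1\pm\cos\ell\vartheta)/(2\pi)$ on a fixed great circle, and write $h(\cos\vartheta)=\sum_jb_j\cos j\vartheta$. Then $\max_u\Phi_{P^\pm}(u)\ge b_0+|b_\ell|/2$, while $\Phi_{P^+}+\Phi_{P^-}\le2b_0$ everywhere. The two excess risks of any generator therefore sum to at least $|b_\ell|$.

With $\rho_k=e^{\operatorname{arsinh}w_k}$,
$$1+\frac{\cos^2\vartheta}{w_k^2}=\frac{\rho_k^2}{4w_k^2}\big|1+\rho_k^{-2}e^{2i\vartheta}\big|^2.$$
Taking logarithms and using (13) gives
$$|b_\ell|=\frac{4\lambda}\ell\sum_k\rho_k^{-\ell}\ge\frac{4\lambda}\ell\,e^{-\ell\operatorname{arsinh}w}.$$

Let $q_\pm$ be the densities of the noisy observations with respect to $\mathcal N(0,\sigma^2I)$. Since $P^-$ has mean zero, Jensen's inequality gives $q_-\ge e^{-1/(2\sigma^2)}$. The measure $\Delta=P^+-P^-$ annihilates polynomials of degree less than $\ell$. Hence
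$$\chi^2(q_+\|q_-)\le e^{1/(2\sigma^2)}\iint e^{\langle x,x'\rangle/\sigma^2}d\Delta\,d\Delta\le4e^{1/(2\sigma^2)}\sum_{k\ge\ell}\frac{\sigma^{-2k}}{k!}.$$
This is at most $1/(9n)$ for some even $\ell=(1+o(1))\log n/\log\log n$. Pinsker's inequality and Le Cam's bound finish the proof. ∎

## V. Discussion and Conclusion

Data privatized once can replace raw data in entropic GAN training at a polynomial cost, whatever the dimension and the generator class. Regularization is necessary for this. The exponent is set by the nearest Lee–Yang zero of a two-point generator, and it is parametric exactly when that zero is not inside the unit disc.

The results are statistical. Algorithm 1 works with tensors of quasi-polynomial size, and we make no efficiency claim for its moment fitting or for the optimization over generators. The constant accompanying the sharp exponent grows very quickly as $\lambda\downarrow0$, which is why Theorem III.1 also gives a weaker exponent with an absolute constant. Below the threshold, the optimal sequential exponent lies between $r(\lambda)$ and $\frac\pi2r(\lambda)$ and is strictly less than $1/2$. Its exact value remains open, as does the rate for unrestricted fully interactive protocols.
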